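# Exact minimax rates for target survival under label shift: the accelerated failure time model with a categorical covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

A source population $\mathcal P$ supplies covariates and right-censored event times, a target population $\mathcal Q$ supplies covariates alone, and the two are linked by label shift. Survival in $\mathcal Q$ has been estimated at the root-$n$ rate under parametric models. We study an accelerated failure time model with an unknown smooth error density and a covariate whose $K\ge3$ levels have distinct, unknown effects. Censoring may depend on the event time, but not on the covariate given the event time. Under tail and overlap conditions, and with a target sample at least proportional to the source sample, we find the minimax rate for a target survival probability at every vector of effects. The rate is an explicit series that measures how close the ratios of the effects are to fractions with a common denominator. With four or more levels it is $n^{-1/2}$ for almost every vector of effects, although the usual completeness condition fails. With three levels it is never faster than $(\log n/n)^{1/2}$. One explicit estimator attains all these rates and yields confidence intervals whose length has the same order.

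## 1 Introduction

Outcomes are often recorded in one population and needed in another. Transfer is possible only if some feature of the joint law of the response $T$ and the covariate $Z$ is shared. Under label shift the shared feature is the law of $Z$ given $T$, and the law of $T$ is free to change.

Zong, Ma and Van Keilegom (2025) brought this assumption to survival analysis. They observe censored event times in a source population $\mathcal P$ and only covariates in a target population $\mathcal Q$. They specify a parametric model for $T$ given $Z$ in $\mathcal Q$, assume independent censoring, and derive a root-$n$ estimator. They name semiparametric models and dependent censoring as open directions.

No target event time is ever seen, so it matters whether a fitted target survival curve comes from the data or from the chosen parametric family. The five families compared in their data analysis are all special cases of
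$$\log T=\mu_Z+\varepsilon,\qquad \varepsilon\text{ independent of }Z,\tag{1.1}$$
and differ only in the law of $\varepsilon$. We ask how accurately target survival can be estimated when that law is unknown.

We answer this question for a covariate with $K\ge3$ levels. Model-free methods fail in this case, because the target sample reveals only $K-1$ proportions while the shift is an unknown function. Order the effects as $0=\mu_0<\mu_1<\dots<\mu_{K-1}$, and suppose the log density of $\varepsilon$ has Sobolev smoothness $s\ge2$. Let both samples have size of order $n$. Under the tail and overlap conditions of Section 3, the minimax rate $R_n(\mu)$ for a target survival probability is given by
$$R_n(\mu)^2=\sum_{k\ge1}\frac1{k^2\,(n d_k^2+k^{2s})},\qquad d_k^2=4\sum_{j=2}^{K-1}\sin^2\Big(\frac{\pi k\mu_j}{\mu_1}\Big).\tag{1.2}$$
The upper and lower bounds agree up to constants at every $\mu$. The estimator does not know $\mu$, and the lower bound holds even when $\mu$ is known. Evaluating the series gives the following cases.

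| Effects | Minimax rate |
|---|---|
| all $\mu_j/\mu_1$ rational | does not tend to zero |
| $K=3$, any effects | no faster than $(\log n/n)^{1/2}$ |
| $K=3$, $\mu_2/\mu_1$ badly approximable | exactly $(\log n/n)^{1/2}$ |
| $K=3$, almost every $\mu$ | no slower than $n^{-1/2}(\log n)^{1+\epsilon}$, for each $\epsilon>0$ |
| $K\ge4$, almost every $\mu$ | exactly $n^{-1/2}$ |

With four levels, therefore, the root-$n$ rate typically requires neither a parametric error law nor independence of the event and censoring times. With three levels the minimax rate is never root-$n$.

Section 2 reviews related work. Section 3 presents the model, the estimator and the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Literature Review

For discrete labels, label shift can be corrected by solving a finite linear system (Lipton et al., 2018). For continuous labels the system becomes an integral equation. Lee, Ma and Zhao (2025) and Liu, Wang and Han (2026) obtain root-$n$ estimators of target parameters, with identification resting on completeness of the law of the response given the covariate. Completeness fails when the response is continuous and the covariate takes finitely many values.

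A second approach places a regression model on the target. Zong et al. (2025) use a parametric model, and their likelihood is related to those of Chen (2001) for response-biased sampling and Tang, Little and Raghunathan (2003) for nonignorable nonresponse. The closest later work is Jin, Yu and Zheng (2026). They treat competing risks through transformation models with known links, under independent censoring and with covariates whose support contains an open set. They prove asymptotic normality for the coefficients and an $L_2$ rate of $(n/\log n)^{-s/(2s+1)}$ for the baseline functions. Their model has a known error law and an unknown time scale, so it and (1.1) are not nested.

Models with an unknown error law have also been studied under selection on the response. Chen, Lin, Yao and Zhou (2017) estimate the coefficients up to scale by rank correlation, with continuous covariates. Zhang et al. (2016) study identifiability and estimation of additive noise models under outcome-dependent selection. Our subject is the exact rate for absolute survival probabilities.

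Several of our ideas have precedents elsewhere. Recovering a function from log ratios of its translates is used to calibrate image detectors (Kuhn, Lin and Loranz, 1991). D'Haultfœuille and Février (2015) use orbits of group actions to obtain identification from discrete instruments. Johnstone and Raimondo (2004) show that Diophantine approximation governs boxcar deconvolution with a known kernel. The shrinkage weights and the least favorable direction below follow the classical theory of linear functionals over ellipsoids (Donoho, 1994). In our problem the translations and the sampling density are unknown, and the estimand is a nonlinear functional of a density on the whole line.

## 3 Methodology

Let $Z\in\{0,\dots,K-1\}$ with $K\ge3$, and put $Y=\log T$. From $\mathcal P$ we observe $n_1$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$, $\Delta=I(T\le C)$ and $C$ is the censoring time. From $\mathcal Q$ we observe an independent sample of $n_2$ copies of $Z$. Write $n=\min(n_1,n_2)$ and $\delta=n^{-1/2}$.

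In $\mathcal Q$, level $j$ has probability $q_j$, and (1.1) holds with a positive error density $f=e^g$. We normalize the smallest effect to zero and number the levels so that $0=\mu_0<\dots<\mu_{K-1}$. The estimator does not know this order. Put $a=\mu_1$ and $\alpha_j=\mu_j/a$. The estimand is
$$S(t\mid j)=\int_{\log t-\mu_j}^\infty f(x)\,dx .$$

Label shift means that in both populations
$$\operatorname{pr}(Z=j\mid Y=y)=\frac{q_jf(y-\mu_j)}{q_Y(y)},\qquad q_Y(y)=\sum_iq_if(y-\mu_i).\tag{3.1}$$
In $\mathcal P$, the variable $Y$ has an unknown density $p_Y$, and $C$ is independent of $Z$ given $T$. The dependence between $C$ and $T$ is not modeled. The uncensored source observations then have subdensity
$$w(y)\,q_j\,f(y-\mu_j),\qquad w(y)=\frac{p_Y(y)\operatorname{pr}(\Delta=1\mid Y=y)}{q_Y(y)}.\tag{3.2}$$
The unknown factor $w$ cancels between levels, and the target sample gives the $q_j$. Hence the observed laws determine
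$$\ell_j(y)=g(y-\mu_j)-g(y).$$
These functions need not determine $g$.

**Example 3.1.** Suppose three levels multiply the event time by $1$, $2$ and $4$. Multiply $f(x)$ by $1+\frac12\sin(2\pi x/\log2)$ and renormalize, as in Heyde's (1963) construction for the lognormal law. The new factor cancels in (3.1). If the source law of $(T,C)$ is kept, both samples keep their distributions while $S$ changes. For multipliers $1$, $2$ and $3$ there is no common period, and the results below give a consistent estimator.

**Remark 3.1.** The target sample carries information that the source lacks. Replacing $f(x)$ by $f(x)e^{\lambda x}$ and $q_j$ by $q_je^{\lambda\mu_j}$, each renormalized, leaves (3.1) unchanged.

Fix an integer $s\ge2$ and constants $D>0$, $L>2D$ and $M\ge2$. Let $J=[-3L,3L]$. We write $\mathcal M(M)$ for the set of laws described above that satisfy the following conditions.

- **A1 (design).** $q_j\ge1/M$ for all $j$, $\mu_j-\mu_{j-1}\ge1/M$ for $j\ge1$, and $\mu_{K-1}\le D$.
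- **A2 (smoothness).** $|g|\le M$ on $J$, and the Sobolev norm of $g$ satisfies $\|g\|_{H^s(J)}\le M$.
- **A3 (central region).** $g(x)\ge g(x')+1/M$ whenever $|x|\le D$ and $L-D\le|x'|\le L+D$.
- **A4 (tails).** The ratios $f(x+a)/f(x)$ on $[L,\infty)$ and $f(x-a)/f(x)$ on $(-\infty,-L]$ are $M$-Lipschitz and at most $1-1/M$.
- **A5 (overlap).** $w\ge1/M$ on $\mathbb R$.

The lower bound uses one more condition.

- **B1.** $\sum_{m\in\mathbb Z}p_Y(y+ma)\le M$ for all $y$.

Normal, logistic and extreme value errors satisfy A2–A4 when $L$ and then $M$ are taken large. Condition A5 bounds the importance weight of an uncensored observation. It holds, for instance, for a Weibull target with shape above one and independent exponential event and censoring times in the source. Every bounded unimodal $p_Y$ satisfies B1 for large $M$. No smoothness of $w$ is required.

We now construct the estimator, which uses the constants $s,D,L,M$. Let $\hat q_j$ be the larger of $1/M$ and the target frequency of level $j$. Take three disjoint source subsamples with independent Poisson$(n/4)$ sizes. Their total exceeds $n_1$ with probability at most $12/n$, in which case we return arbitrary values. Within a subsample, $N_j(I)$ is the number of uncensored subjects with $Z=j$ and $\log X\in I$.

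Divide $[-2L,2L]$ into $\lceil\sqrt n\rceil$ equal bins. For $y$ in the bin $I$, put
$$\hat h_j(y)=\log\frac{N_j(I)+1}{\hat q_j},\qquad\hat\ell_j=\hat h_j-\hat h_0 .$$

*Step 1: the effects (first subsample).* Order the levels by increasing $\int_0^L\hat h_j$. For $j\ge2$, define
$$\hat\Psi_j(y;a',b')=\int_y^{y+a'}(\hat\ell_j-\hat\ell_1)-\int_{y-b'}^y\hat\ell_1 .$$
Let $(\hat a_j,\hat b_j)$ minimize $\sup_{-L\le y\le L+D}|\hat\Psi_j(y;a',b')|$ over $[1/M,D]^2$. Set $\hat\mu_0=0$, $\hat\mu_1=\hat a=\hat a_2$, and $\hat\mu_j=\hat a+\hat b_j$ for $j\ge2$. Put $\hat\alpha_j=\hat\mu_j/\hat a$.

*Step 2: the density on one period (second subsample).* The function $\ell_1$ determines $g$ up to an $a$-periodic term, which we recover from the other levels. Fix a smooth $\chi\ge0$ supported in $[0,2]$ with $\chi(u)+\chi(u+1)=1$ on $[0,1]$. Write $\{u\}$ for the fractional part of $u\ge0$, and define
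$$(\mathcal Tl)(u)=\chi(\{u\}+1)\,l(\{u\}+1)-\sum_{i=1}^{\lfloor u\rfloor}l(\{u\}+i).$$
Put $\hat l_j(u)=\hat\ell_j(\hat au)$ and $\hat r=\mathcal T\hat l_1$. For $j\ge2$ and $u\in[0,1)$, put
$$\hat U_j(u)=\hat r(u)-\hat r(u+\hat\alpha_j)-\hat l_j(u+\hat\alpha_j).$$
For $k\ne0$ let $v_k=(nd_k^2+k^{2s})^{-1}$, and let $\hat d_k,\hat v_k$ be the corresponding quantities at $\hat\mu$. With $\omega_{jk}=e^{2\pi\mathrm ik\hat\alpha_j}-1$, set
$$\hat\theta_k=n\hat v_k\sum_{j\ge2}\overline{\omega_{jk}}\int_0^1\hat U_j(u)e^{-2\pi\mathrm iku}du,\qquad\hat\gamma(u)=\hat r(u)+\sum_{k\ne0}\hat\theta_ke^{2\pi\mathrm iku}.$$
Clip $\hat\gamma$ to $[-2M-1,2M+1]$, and let $\hat F$ be the exponential of the result.

*Step 3: the other periods (third subsample).* We estimate
$$H_m(u)=\frac{f(a(u+m))}{f(au)},\qquad u\in[0,1),\ m\in\mathbb Z .$$
Divide $[0,1)$ into $\lceil\sqrt n\rceil$ equal cells. For $u$ in the cell $I$, let $I_i=\hat a(I+i)$ for $i\in\mathbb Z$. For $i\ge1$, put
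$$\hat\rho_i=\min\Big[\frac{\hat q_1N_0(I_i)}{\hat q_0(N_1(I_i)+1)},B_i\Big],\qquad\hat\rho_{-i}=\min\Big[\frac{\hat q_0N_1(I_{1-i})}{\hat q_1(N_0(I_{1-i})+1)},B_i\Big],$$
where $B_i=2e^{2M}$ if $i\hat a\le2L$ and $B_i=1$ otherwise. Set $\hat H_{\pm m}(u)=\prod_{i=1}^m\hat\rho_{\pm i}$ for $0\le m\le n^{1/4}$, so that $\hat H_0=1$. Set $\hat H_{\pm m}=0$ for larger $m$.

*Step 4: the estimate.* For a monotone $\varphi:\mathbb R\to[0,1]$, we estimate the target mean $\zeta=E_q\{\varphi(Y)\mid Z=j\}$ by
$$\hat\zeta=\frac{\sum_m\int_0^1\hat F(u)\hat H_m(u)\,\varphi(\hat a(u+m)+\hat\mu_j)\,du}{\sum_m\int_0^1\hat F(u)\hat H_m(u)\,du}.\tag{3.3}$$
The choice $\varphi(y)=I(y>\log t)$ defines $\hat S(t\mid j)$, which is a proper survival function in $t$.

Fix an error probability $\nu\in(0,1)$. The constants in $\lesssim$ and $\asymp$, the positive constants $c$, and the threshold for "large $n$" depend only on $\nu,K,s,D,L,M$, unless stated otherwise. The first three steps are controlled by one lemma each.

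**Lemma 3.1.** *Under A1–A5 and for large $n$, there is an event $\mathcal E$ of probability at least $1-\nu/3$, determined by the target sample and the first subsample, on which the levels are ordered correctly and $|\hat\mu-\mu|+|\hat q-q|\lesssim\delta$.*

In the next two lemmas $n$ is large, $\mathcal E$ holds, and expectations are conditional on the target sample and the first subsample. Let $\gamma(u)=g(au)$ and $\gamma_0=\gamma-\int\chi\gamma$.

**Lemma 3.2.** *Under A1–A5, $\hat v_k\asymp v_k$ uniformly in $k$, and*
$$E\int_0^1(\hat\gamma-\gamma_0)^2\lesssim\delta+\sum_{k\ne0}v_k .$$
*For every $\psi\in L_2[0,1]$, with $\psi_k=\int_0^1\psi(u)e^{2\pi\mathrm iku}du$,*
$$E\Big|\int_0^1\psi\,(\hat\gamma-\gamma_0)\Big|^2\lesssim\delta^2\|\psi\|_2^2+\sum_{k\ne0}|\psi_k|^2v_k .$$

**Lemma 3.3.** *Under A1–A5, for any functions $\psi_m$ that are bounded by one and independent of the third subsample,*
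$$E\Big|\sum_m\int_0^1\psi_m(\hat H_m-H_m)\Big|\lesssim\delta .$$

Thus the effects and the tails cost only $n^{-1/2}$, and the periodic term sets the rate.

**Theorem 3.1 (Upper bound).** *There is a constant $c_1$, depending only on $\nu,K,s,D,L,M$, with the following property. For every law in $\mathcal M(M)$ and all $n_1,n_2,j$ and $t>0$, with probability at least $1-\nu$,*
$$|\hat S(t\mid j)-S(t\mid j)|\le c_1R_n(\hat\mu)\qquad\text{and}\qquad c_1^{-1}\le\frac{R_n(\hat\mu)}{R_n(\mu)}\le c_1 .$$

**Theorem 3.2 (Lower bound).** *There is a constant $c_2>0$, depending only on $K,s,D,L,M$, with the following property. Take any law in $\mathcal M(M)$ that satisfies B1, any $n_1,n_2,j$, and any $t$ with $|\log t|\le L$. There is a second law in $\mathcal M(2M)$, with the same $\mu$, the same $q$ and the same source law of $(T,C)$, such that every estimator $\tilde S$ satisfies*
$$\operatorname{pr}\big\{|\tilde S-S(t\mid j)|\ge c_2R_{n_1}(\mu)\big\}\ge1/3$$
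*under at least one of the two laws.*

**Remark 3.2.** If $n_2/n_1$ is bounded below, then $R_n$ and $R_{n_1}$ have the same order. Theorem 3.2 and Theorem 3.1, applied with $2M$, then show that $R_n(\mu)$ is the minimax rate over the laws in $\mathcal M(2M)$ with effects $\mu$. Knowing the effects and the censoring mechanism would not improve it. The interval $\hat S\pm c_1R_n(\hat\mu)$ has coverage at least $1-\nu$ over the whole class, including the laws at which $S$ is not identified.

It remains to evaluate the series. Let $\|x\|$ be the distance from $x$ to the nearest integer. A number $x$ is badly approximable if $\inf_{k\ge1}k\|kx\|>0$, as is every quadratic irrational.

**Theorem 3.3 (Number of levels).** *The following statements hold, with constants that may depend on $\mu$.*

1. *$R_n(\mu)\to0$ if and only if some $\alpha_j$ is irrational.*
2. *$R_n(\mu)\asymp n^{-1/2}$ if and only if $\sum_{k\ge1}(kd_k)^{-2}<\infty$.*
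3. *If the effects span a space of dimension at most two over the rationals, in particular if $K=3$, then $R_n(\mu)\gtrsim(\log n/n)^{1/2}$.*
4. *Let $K=3$. If $\alpha_2$ is badly approximable, then $R_n(\mu)\asymp(\log n/n)^{1/2}$. For almost every $\mu$, $R_n(\mu)=O\{n^{-1/2}(\log n)^{1+\epsilon}\}$ for each $\epsilon>0$.*
5. *If $K\ge4$, then $R_n(\mu)\asymp n^{-1/2}$ for almost every $\mu$. The same holds for almost every $\beta$ when the effects equal $\beta^{\rm T}z_j$ up to a constant, for distinct design points $z_j$ whose affine span has dimension at least three.*
6. *For any positive sequence $\epsilon_n\to0$, there is a dense $G_\delta$ set of $\mu$ on which $R_n(\mu)\to0$ and $\limsup_nR_n(\mu)/\epsilon_n=\infty$.*

For example, consider a main-effects model in binary covariates with all combinations present. Two covariates never give the root-$n$ minimax rate, and three give it for almost every coefficient vector.

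Smoother functionals need fewer levels.

**Corollary 3.1.** *Assume A1–A5, and let $f'$ have bounded variation on $\mathbb R$. Suppose that $\sum_{k\ge1}(k^2d_k)^{-1}<\infty$, which holds for almost every $\mu$ whenever $K\ge3$. Take $\varphi(y)=\min(e^y/\tau,1)$ in (3.3). Then $\tau\hat\zeta$ estimates the restricted mean $E_q\{\min(T,\tau)\mid Z=j\}$ with error $O_p(n^{-1/2})$.*

## 4 Discussion

Within model (1.1) and Conditions A1–A5, target survival can be learned without any target outcome or parametric error law, unless all effects are multiples of one number. The accuracy depends on how close the effects come to that situation. The quantity $R_n(\hat\mu)$ measures this from the data. It is large when the effects are nearly equally spaced, as with a linear trend in an ordinal score. In that case some features of a parametrically fitted curve are supplied by the parametric family alone.

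The results have several limits. The covariate is categorical. Condition A5 requires uncensored source events over the whole target range, so it excludes a fixed end of follow-up. The bounds are shown to match only when $n_2/n_1$ is bounded below. The estimator splits the sample and is designed to attain the rate, so its constants and intervals are conservative. We prove no limit distribution and report no numerical study.

## Appendix A: Proof of Lemma 3.1

In analyzing the estimator we extend the source sample to an infinite sequence, which changes probabilities by at most $12/n$. The subsamples are then independent. By (3.2), $N_j(I)$ is Poisson with mean
$$\frac n4\,q_j\int_Iw(y)f(y-\mu_j)\,dy,$$
independently over levels and disjoint intervals. By A2, $g$ is continuously differentiable on $J$ with $|g'|\lesssim1$.

By Chebyshev's inequality and Lemma D.2, with probability at least $1-\nu/3$,
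$$|\hat q-q|+\max_j\sup_{|y|\le2L}\Big|\int_{-2L}^y(\hat\ell_j-\ell_j)\Big|\lesssim\delta .$$
Let $\mathcal E$ be this event. For $i<j$, Conditions A1 and A3 give
$$\int_0^L(\ell_j-\ell_i)=\int_{-\mu_j}^{-\mu_i}\{g(x)-g(x+L)\}\,dx\ge M^{-2}.$$
So the order is correct on $\mathcal E$ for large $n$.

Fix $j\ge2$, put $b=\mu_j-a$, and let $\Psi$ be $\hat\Psi_j$ with $\ell$ in place of $\hat\ell$. On $\mathcal E$ we have $\sup|\hat\Psi_j-\Psi|\lesssim\delta$. It therefore suffices to show that $\Psi(\cdot\,;a,b)=0$ and that
$$\Psi^*:=\sup_{|x|\le L}|\Psi(x+a;a',b')|\gtrsim|a-a'|+|b-b'|\quad\text{for }a',b'\in[1/M,D].\tag{A.1}$$

The convolution of the indicators of $[0,a]$ and $[-b,0]$ is the trapezoid $\tau_{a,b}(r)=\min(a,b,a-r,b+r)_+$. Writing differences of $g$ as integrals of $g'$ gives
$$\Psi(x+a;a',b')=\int g'(x+r)\kappa(r)\,dr,\qquad\kappa=\tau_{a,b'}-\tau_{a',b}.\tag{A.2}$$
This vanishes when $(a',b')=(a,b)$.

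For a continuous $\kappa_1\ge0$ supported in $[-D,D]$, put $G(x)=\int g(x+r)\kappa_1(r)\,dr$. By A3, $G(0)-G(\pm L)\ge M^{-1}\int\kappa_1$. The mean value theorem gives $-L<x_1<0<x_2<L$ with
$$G'(x_1)\ge c\int\kappa_1,\qquad G'(x_2)\le-c\int\kappa_1 .\tag{A.3}$$

*Case 1: $(a-a')(b-b')\le0$.* The trapezoid is nondecreasing in both indices, so $\kappa$ has constant sign. Take $\kappa_1=|\kappa|$, whose integral is $a|b-b'|+b|a-a'|$. Then (A.2) and (A.3) give (A.1).

*Case 2: $(a-a')(b-b')>0$.* Exchanging the two pairs only changes the sign of $\kappa$, so assume $a>a'$ and $b>b'$. Then $\kappa$ is supported in $[-b,a]$, negative on $(-b,-b')$ and positive on $(a',a)$.

It changes sign only once. Indeed, $\kappa(r)>0$ implies
$$\min(a',b,a'-r,b+r)<\min(a,b',a-r,b'+r)<b+r,$$
so the left side equals $\min(a',b,a'-r)$. For $r'>r$ it follows that $\min(a',b,a'-r')<\min(a,b',a-r',b'+r')$, and hence $\kappa(r')\ge0$.

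The integral $\int\kappa(r)e^{-\lambda r}dr$ is negative for large positive $\lambda$ and positive for large negative $\lambda$. Choose $\lambda$ at which it vanishes, and set
$$\kappa_1(r)=\int_r^\infty\kappa(v)e^{-\lambda(v-r)}dv=-\int_{-\infty}^r\kappa(v)e^{-\lambda(v-r)}dv .$$
The two expressions show that $\kappa_1$ is nonnegative and supported in $[-b,a]$. Also $\kappa=\lambda\kappa_1-\kappa_1'$, so (A.2) becomes
$$\{e^{\lambda x}G'(x)\}'=e^{\lambda x}\Psi(x+a;a',b').$$
Integrating from $x_1$ to $x_2$ and using (A.3) gives
$$c\,(e^{\lambda x_1}+e^{\lambda x_2})\int\kappa_1\le\Psi^*\,(e^{\lambda x_1}+e^{\lambda x_2})\min(2L,|\lambda|^{-1}).$$
Hence $\Psi^*\gtrsim(1+|\lambda|)\int\kappa_1$.

Since $\int\kappa=\lambda\int\kappa_1$ and $\int r\kappa=\lambda\int r\kappa_1+\int\kappa_1$, we obtain $|\int\kappa|+|\int r\kappa|\lesssim\Psi^*$. The trapezoid $\tau_{a,b}$ has integral $ab$ and first moment $ab(a-b)/2$, so
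$$2\int r\kappa=ab'\{(a-a')+(b-b')\}+(a'-b)\int\kappa .$$
This proves (A.1). ∎

## Appendix B: Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** On $\mathcal E$ we have $|\hat\alpha_j-\alpha_j|\lesssim\delta$, so $n(\hat d_k-d_k)^2\lesssim k^2\le k^{2s}$. This gives $\hat v_k\asymp v_k$.

Define the periodic function
$$\gamma^\circ(u)=\sum_m(\chi\gamma)(u+m)=\sum_k\theta_ke^{2\pi\mathrm iku}.$$
Then $\theta_0=\int\chi\gamma$, and A2 gives $\sum_kk^{2s}|\theta_k|^2\lesssim1$. Put $r=\gamma-\gamma^\circ$ and $l_j(u)=\gamma(u-\hat\alpha_j)-\gamma(u)$. As $\hat\alpha_1=1$, we have
$$\gamma^\circ(u)=\gamma(\{u\})-\chi(\{u\}+1)\,l_1(\{u\}+1),$$
and telescoping gives $r=\mathcal Tl_1$. Moreover,
$$r(u)-r(u+\hat\alpha_j)-l_j(u+\hat\alpha_j)=\gamma^\circ(u+\hat\alpha_j)-\gamma^\circ(u).$$

All arguments of $r$ and $l_j$ that we use lie in $[0,1+\max_j\hat\alpha_j]$. On this interval $\mathcal T$ has $L_2$ operator norm $\lesssim1$, and $\hat au\le3D$. Since $g$ is Lipschitz on $J$,
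$$\hat l_j(u)-l_j(u)=(\hat\ell_j-\ell_j)(\hat au)+O(\delta)$$
uniformly. By Lemma D.2, this error satisfies the two bounds (D.1). Those bounds are preserved by finite sums and, on taking adjoints, by bounded linear operators. They therefore hold for $\hat r-r$ and for
$$e_j(u)=\hat U_j(u)-\{\gamma^\circ(u+\hat\alpha_j)-\gamma^\circ(u)\}.$$

Since $\sum_j|\omega_{jk}|^2=\hat d_k^2$,
$$\hat\theta_k-\theta_k=-k^{2s}\hat v_k\theta_k+n\hat v_k\sum_{j\ge2}\overline{\omega_{jk}}\int_0^1e_j(u)e^{-2\pi\mathrm iku}du .$$
Multiply by any square-summable sequence $\psi_k$ and sum over $k\ne0$. By the Cauchy–Schwarz inequality and $k^{2s}\hat v_k\le1$, the first term contributes
$$\Big|\sum\psi_kk^{2s}\hat v_k\theta_k\Big|^2\le\Big(\sum|\psi_k|^2k^{2s}\hat v_k^2\Big)\Big(\sum k^{2s}|\theta_k|^2\Big)\lesssim\sum|\psi_k|^2\hat v_k .$$
The second term contributes a sum of integrals of the $e_j$ against test functions. By Parseval's identity, their squared norms add up to
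$$\sum|\psi_k|^2n^2\hat v_k^2\hat d_k^2\le n\sum|\psi_k|^2\hat v_k .$$
Applying (D.1) gives
$$E\Big|\sum_{k\ne0}\psi_k(\hat\theta_k-\theta_k)\Big|^2\lesssim\sum_{k\ne0}|\psi_k|^2v_k .$$
In particular $E|\hat\theta_k-\theta_k|^2\lesssim v_k$. Both claims now follow from
$$\hat\gamma-\gamma_0=\hat r-r+\sum_{k\ne0}(\hat\theta_k-\theta_k)e^{2\pi\mathrm iku}.\qquad∎$$

**Proof of Lemma 3.3.** We treat $m\ge1$, using $\rho(y)=f(y)/f(y-a)$ on $[0,\infty)$. Negative $m$ are handled in the same way with $f(y-a)/f(y)$ on $(-\infty,2D]$.

Put $\sigma=1-1/(2M)$ and $i_0=\lceil2LM\rceil+2$. By A2 and A4, $\rho$ has Lipschitz constant $\lesssim1$, is bounded by $e^{2M}$, and is at most $1-1/M$ on $[L+a,\infty)$. Also $H_m(u)=\prod_{i\le m}\rho(a(u+i))$.

We use an elementary bound. If two nonnegative sequences are bounded by $2e^{2M}$, and by $\sigma$ for $i>i_0$, then telescoping gives
$$\Big|\prod_{i\le m}x_i-\prod_{i\le m}x_i'\Big|\lesssim\sigma^m\sum_{i\le m}|x_i-x_i'| .\tag{B.1}$$
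In particular $H_m$ has Lipschitz constant $\lesssim m\sigma^m$. Together with A2 and A4, this shows that $f$ is locally Lipschitz on $\mathbb R$ and that
$$H_m\lesssim\sigma^{|m|},\qquad f(x)+|f'(x)|\lesssim e^{-c|x|}\quad\text{a.e.}\tag{B.2}$$

Fix $u$ and its cell, and consider $1\le i\le n^{1/4}$. Let
$$\lambda_i=EN_1(I_i),\qquad x_i=\frac{\hat q_1\,EN_0(I_i)}{\hat q_0\,\lambda_i},\qquad P_i=x_1\cdots x_i,\qquad P_0=1 .$$
Up to a factor $1+O(\delta)$, $x_i$ is a weighted average of $\rho$ over $I_i$. Hence $x_i\le\sigma B_i$ for large $n$, and $B_i=1$ for $i>i_0$. Lemma D.1(ii) gives
$$0\le x_i-E\hat\rho_i\lesssim e^{-c\lambda_i},\qquad\operatorname{var}\hat\rho_i\lesssim\min(1,\lambda_i^{-1}).\tag{B.3}$$

Each $y\in I_i$ equals $a(u'+i)$ with $|u'-u|\lesssim i\delta$, which is below $1/2$ for large $n$. So (B.1) gives $|P_m-H_m(u)|\lesssim\delta m^2\sigma^m$. Applying (B.1) to
$$f(y-a)=f(au')\prod_{l<i}\rho(a(u'+l))$$
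also gives $P_{i-1}\lesssim f(y-a)+\delta i^2\sigma^i$ for every $y\in I_i$. By A1 and A5, $\lambda_i\gtrsim\delta^{-1}\inf_{y\in I_i}f(y-a)$. Therefore
$$P_{i-1}\lesssim\delta\lambda_i+\delta i^2\sigma^i .\tag{B.4}$$

*Bias.* The $\hat\rho_i$ are independent. Telescoping and (B.3) give
$$0\le P_m-E\hat H_m\lesssim\sum_{i\le m}P_{i-1}e^{-c\lambda_i}\sigma^{m-i}.$$
The sum over $m$ is thus $\lesssim\sum_iP_{i-1}e^{-c\lambda_i}$. By (B.4), each $i$ has either $P_{i-1}\lesssim\delta i^2\sigma^i$ or $\lambda_i\gtrsim P_{i-1}/\delta$. Indices of the first kind contribute $\lesssim\delta$.

For the others, note that $P_i\le\sigma P_{i-1}$ when $i>i_0$. Each range $(2^l\delta,2^{l+1}\delta]$ therefore contains a bounded number of the $P_i$, and the contribution is
$$\lesssim\delta\sum_{l\in\mathbb Z}2^le^{-c2^l}\lesssim\delta .$$
By (B.2), the omitted terms $m>n^{1/4}$ also total $\lesssim\delta$. Hence $\sum_m|E\hat H_m(u)-H_m(u)|\lesssim\delta$ uniformly in $u$.

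*Variance.* For $l>i_0$ we have $E\hat\rho_l^2\le E\hat\rho_l\le\sigma$. Thus
$$\operatorname{var}\hat H_m=\sum_{i\le m}\Big\{\prod_{l<i}(E\hat\rho_l)^2\Big\}\operatorname{var}\hat\rho_i\prod_{i<l\le m}E\hat\rho_l^2\lesssim\sum_{i\le m}P_{i-1}^2\min(1,\lambda_i^{-1})\,\sigma^{m-i}.$$
By (B.4), $P_{i-1}\min(1,\lambda_i^{-1})\lesssim\delta$. Since $P_{i-1}\lesssim\sigma^i$, we get $\operatorname{var}\hat H_m\lesssim\delta m\sigma^m$.

Different cells use disjoint intervals, so they give independent values of $\hat H_m$. Each cell has length at most $\delta$. Hence $\operatorname{var}\int\psi_m\hat H_m\lesssim\delta^2m\sigma^m$, conditionally on the $\psi_m$. Summing the standard deviations over $m$ and adding the bias completes the proof. ∎

## Appendix C: Proofs of Theorems 3.1–3.3 and Corollary 3.1

For $\varphi$ and $\zeta$ as in Step 4, define
$$\Gamma_k=\int f(x)\{\varphi(x+\mu_j)-\zeta\}\,e^{2\pi\mathrm ikx/a}\,dx .$$
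By (B.2) and monotonicity of $\varphi$, the function multiplying the exponential has total variation $\lesssim1$. So $|\Gamma_k|\lesssim1/|k|$.

**Proof of Theorem 3.1.** For any effects, $(4Kn+1)^{-1/2}\le R_n\le2$. Small $n$ can thus be absorbed into $c_1$, and $\delta\lesssim R_n(\mu)$. We work on $\mathcal E$.

The denominator of (3.3) is at least $\int\hat F\ge e^{-2M-1}$. Let $\varphi_m(u)=\varphi(a(u+m)+\mu_j)$, let $\hat\varphi_m$ be its version with $\hat a$ and $\hat\mu_j$, and put $W=\sum_mH_m(\varphi_m-\zeta)$. The numerator of $\hat\zeta-\zeta$ equals
$$\sum_m\int\hat F(\hat\varphi_m-\zeta)(\hat H_m-H_m)+\sum_m\int\hat FH_m(\hat\varphi_m-\varphi_m)+\int\hat FW .$$
The first term has mean absolute value $\lesssim\delta$ by Lemma 3.3. Monotonicity gives $\int_0^1|\hat\varphi_m-\varphi_m|\lesssim(1+|m|)\delta$, so the second term is $\lesssim\delta$ by (B.2).

For the third term put $F=e^{\gamma_0}$. Since $|\gamma_0|\le2M$, clipping acts only where $|\hat\gamma-\gamma_0|>1$. Consequently
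$$|\hat F-F-F(\hat\gamma-\gamma_0)|\lesssim(\hat\gamma-\gamma_0)^2 .$$
The function $\psi=FW$ is bounded. Because $F(u)H_m(u)=e^{-\theta_0}f(a(u+m))$, it has integral zero and coefficients $\psi_k=e^{-\theta_0}\Gamma_k/a$. Lemma 3.2 now yields
$$E|\hat\zeta-\zeta|\lesssim\delta+\Big(\sum_{k\ne0}|\Gamma_k|^2v_k\Big)^{1/2}+\sum_{k\ne0}v_k .\tag{C.1}$$
The middle term is $\lesssim R_n(\mu)$. So is the last, because $s\ge2$ and
$$\sum_{k\ge1}v_k\le R_n(\mu)\Big(\sum_{k\ge1}k^2v_k\Big)^{1/2}\le R_n(\mu)\Big(\sum_{k\ge1}k^{2-2s}\Big)^{1/2}.$$
Finally, $\hat v_k\asymp v_k$ gives $R_n(\hat\mu)\asymp R_n(\mu)$. We conclude by Markov's inequality with error probability $\nu/3$, Lemma 3.1, and $12/n\le\nu/3$. ∎

**Proof of Theorem 3.2.** Take $\varphi(y)=I(y>\log t)$ and compute $v_k$ with $n_1$ in place of $n$. Put $V=\sum_{k\ne0}|\Gamma_k|^2v_k$.

We first show that $V\gtrsim R_{n_1}(\mu)^2$. Let $x_0=\log t-\mu_j$, so that $f(x_0)\ge e^{-M}$. Integration by parts gives
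$$\Gamma_k=\frac{\mathrm ia}{2\pi k}\big\{f(x_0)e^{2\pi\mathrm ikx_0/a}+A_k\big\},\qquad A_k=\int f'(x)\{I(x>x_0)-\zeta\}e^{2\pi\mathrm ikx/a}dx .$$
By (B.2), the $A_k$ are Fourier coefficients of a bounded periodic function, so $\sum|A_k|^2\lesssim1$. Hence $|\Gamma_k|\gtrsim1/k$ for all $k\ge1$ outside an exceptional set of size $m_0\lesssim1$.

Each exceptional $k$ has a nonexceptional multiple $mk$ with $m\le m_0+1$. Since $d_{mk}\le md_k$, we have $v_{mk}\ge m^{-2s}v_k$. Each exceptional term of (1.2) is therefore $\lesssim V$, and so is the sum of the other terms. This proves the claim.

For a small constant $\eta>0$, define
$$h(x)=\sum_{k\ne0}h_ke^{2\pi\mathrm ikx/a},\qquad h_k=\eta V^{-1/2}v_k\overline{\Gamma_k},\qquad\tilde f=\frac{f\,(1+h)}{1+\int fh}.$$
The function $h$ is real and $a$-periodic, and
$$\sum_{k\ne0}(n_1d_k^2+k^{2s})|h_k|^2=\eta^2 .\tag{C.2}$$
The second law has error density $\tilde f$. It keeps $\mu$, $q$ and the source law of $(T,C)$, and draws $Z$ according to (3.1).

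By (C.2), the supremum norm and the $H^s(J)$ norm of $h$ are $\lesssim\eta$. The same holds for $\log\tilde f-\log f$, since $H^s(J)$ is a Banach algebra. For small $\eta$, Conditions A2, A3 and A5 thus hold with $2M$. Periodicity leaves the ratios in A4 unchanged. So the second law lies in $\mathcal M(2M)$. Its value of $S(t\mid j)$ exceeds the original one by
$$\frac{\sum_kh_k\Gamma_k}{1+\int fh}=\frac{\eta V^{1/2}}{1+\int fh}\gtrsim\eta R_{n_1}(\mu).$$

The target sample has the same distribution under both laws. In the source, only the law of $Z$ given $Y=y$ changes, by a tilt with exponent $\xi_Z=\log\{1+h(y-\mu_Z)\}$. By Hoeffding's lemma, the conditional Kullback–Leibler divergence is
$$\log Ee^{\xi_Z}-E\xi_Z\le\tfrac18\big(\max_i\xi_i-\min_i\xi_i\big)^2\lesssim\sum_i\{h(y-\mu_i)-h(y)\}^2 .$$
We integrate against $p_Y$ and use B1, Parseval's identity and (C.2). The divergence between samples of $n_1$ complete triples $(T,C,Z)$ is then
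$$\lesssim n_1\sum_kd_k^2|h_k|^2\le\eta^2 .$$
The observed data are functions of these triples. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/3$. Any estimator therefore errs by at least half the separation, with probability at least $(1-1/3)/2=1/3$, under one of the two laws. ∎

**Proof of Theorem 3.3.** We use $d_k^2\asymp\sum_j\|k\alpha_j\|^2$.

*Parts 1 and 2.* By dominated convergence, $R_n^2$ tends to the sum of $k^{-2-2s}$ over those $k$ with $d_k=0$. Such $k$ exist exactly when all $\alpha_j$ are rational. By monotone convergence, $nR_n^2$ increases to $\sum_k(kd_k)^{-2}$.

*Part 3.* There are a real $x$ and a positive integer $m$ such that every $m\alpha_j$ lies in $\mathbb Z+x\mathbb Z$. Then $d_{mk}\lesssim\|kx\|$.

For each $i\ge1$ with $2^{(2s+2)i}\le n$, Dirichlet's theorem gives $1\le k_i\le2^i$ with $\|k_ix\|\le2^{-i}$. It follows that $v_{mk_i}\gtrsim4^i/n$. So the term of $nR_n^2$ with index $mk_i$ is $\gtrsim4^i/k_i^2$.

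If one integer $k$ serves as $k_i$ for $N$ values of $i$, the largest of these has $2^i\ge2^{N-1}k$. Its term is then $\gtrsim4^{N-1}\ge N$. Summing over the distinct $k$ gives $nR_n^2\gtrsim\log n$.

*Part 4.* Let $\eta_i=\min_{1\le k<2^{i+1}}\|k\alpha_2\|$ and $G_i=(2^i\eta_i)^{-1}$. Modulo one, the points $k\alpha_2$ with $2^i\le k<2^{i+1}$ are at distance at least $\eta_i$ from each other and from zero. The sum of $\|k\alpha_2\|^{-2}$ over this block is thus $\lesssim\eta_i^{-2}$. Using $v_k\le k^{-2s}$ for $k>n$, we get
$$nR_n^2\lesssim1+\sum_{2^i\le n}G_i^2 .$$
If $\alpha_2$ is badly approximable, the $G_i$ are bounded, and Part 3 gives the matching lower bound.

If $\alpha_2$ is uniform modulo one, a union bound gives $\operatorname{pr}(G_i>x)\le4/x$. So $\sup_iEG_i^p<\infty$ for $0<p<1$. Choose such a $p$ with $p(1+\epsilon)>1$. The sequence $G_i/(i+1)^{1+\epsilon}$ is then almost surely $p$-summable, hence square-summable. This gives $nR_n^2=O\{(\log n)^{2+2\epsilon}\}$.

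*Part 5.* If $(x_1,x_2)$ is uniform on the two-dimensional torus, so is $(kx_1,kx_2)$. Therefore
$$E\sum_{k\ge1}\big\{k^2(\|kx_1\|^2+\|kx_2\|^2)\big\}^{-3/4}=E\big(\|x_1\|^2+\|x_2\|^2\big)^{-3/4}\sum_{k\ge1}k^{-3/2}<\infty .$$
The series converges almost everywhere, and then so does the series with exponent $-1$. Apply this to $(\alpha_2,\alpha_3)$ and use Part 2.

For a linear design, fix one of the finitely many orderings of the levels. There are $i,j$ such that $z_1-z_0$, $z_i-z_0$ and $z_j-z_0$ are linearly independent. The linear map $\beta\mapsto(\mu_1,\mu_i,\mu_j)$ is then onto $\mathbb R^3$. Hence a null set of pairs $(\alpha_i,\alpha_j)$ corresponds to a null set of $\beta$.

*Part 6.* Each $R_n$ is continuous in $\mu$, so the sets $\bigcup_{n\ge m}\{\mu:R_n(\mu)>m\epsilon_n\}$ are open. By the proof of Part 1, they contain every $\mu$ with rational ratios, so they are dense. Intersect them over $m$ and with the dense $G_\delta$ set on which $\alpha_2$ is irrational. Baire's theorem completes the proof. ∎

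**Proof of Corollary 3.1.** Here $f(x)\{\varphi(x+\mu_j)-\zeta\}$ is absolutely continuous, with a derivative of bounded variation. So $\Gamma_k=O(k^{-2})$. We have $v_k^{1/2}\le\delta/d_k$ and $v_k\le\delta/(k^2d_k)$. Both sums in (C.1) therefore contribute $O\{\delta\sum_{k\ge1}(k^2d_k)^{-1}\}$.

For uniform $x$ we have $E\sum_k(k^2\|kx\|)^{-3/4}<\infty$. As in Part 5, this shows that $\sum_k(k^2d_k)^{-1}$ converges for almost every $\mu$. ∎

## Appendix D: Technical Lemmas

**Lemma D.1.** *Let $N$ be Poisson with mean $\lambda>0$.*

*(i) The variable $\xi=\log\{(N+1)/\lambda\}$ satisfies $0\le E\xi\le1/\lambda$ and $E\xi^2\le1/\lambda$.*

*(ii) Let $N'$ be an independent Poisson variable with mean $x\lambda$. Suppose $x\le\sigma B$, where $\sigma<1$ and $B$ lies in a fixed compact subset of $(0,\infty)$. Then $\hat x=\min\{N'/(N+1),B\}$ satisfies*
$$0\le x-E\hat x\lesssim e^{-c\lambda},\qquad\operatorname{var}\hat x\lesssim\min(1,\lambda^{-1}),$$
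*with constants depending only on $\sigma$ and that compact set.*

*Proof.* (i) We have $Ee^\xi=1+1/\lambda$ and $Ee^{-\xi}=1-e^{-\lambda}$. Jensen's inequality gives the bounds on $E\xi$. The inequality $\xi^2\le e^\xi+e^{-\xi}-2$ gives the bound on $E\xi^2$.

(ii) For each integer $r\ge1$, $E\{(N+1)\cdots(N+r)\}^{-1}\le\lambda^{-r}$. It follows that $E(N+1)^{-2}\le\lambda^{-2}\min(2,1+3/\lambda)$. Hence
$$E\Big(\frac{N'}{N+1}-x\Big)^2=x\lambda\,E(N+1)^{-2}+x^2E\Big(\frac\lambda{N+1}-1\Big)^2\le\frac{2x}\lambda+x^2\Big(\frac3\lambda+2e^{-\lambda}\Big).$$
Truncation at $B\ge x$ cannot increase this error, and $\hat x\le B$. This proves the variance bound.

For the bias, we have
$$x-E\hat x=xe^{-\lambda}+E\Big(\frac{N'}{N+1}-B\Big)_+\le xe^{-\lambda}+\{EN'^2\operatorname{pr}(N'>BN)\}^{1/2}.$$
Put $\sigma'=(1+\sigma)/2$. The event $N'>BN$ requires $N<\sigma'\lambda$ or $N'>\sigma'B\lambda$. Each has probability at most $e^{-c\lambda}$ by Chernoff's bound, while $EN'^2\lesssim(1+\lambda)^2$. ∎

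**Lemma D.2.** *Assume A1, A2 and A5, and condition on a target sample with $|\hat q-q|\lesssim\delta$. On $[-2L,2L]$, the error $e=\hat\ell_j-\ell_j$ satisfies*
$$E\|e\|_2^2\lesssim\delta,\qquad E\Big|\int\psi e\Big|^2\lesssim\delta^2\|\psi\|_2^2\quad\text{for every nonrandom }\psi\in L_2 .\tag{D.1}$$
*Moreover, $E\sup_{|y|\le2L}|\int_{-2L}^ye|^2\lesssim\delta^2$.*

*Proof.* Every bin count has mean $\gtrsim1/\delta$. On a bin $I$, the ratio $\{EN_j(I)/q_j\}/\{EN_0(I)/q_0\}$ is a weighted average of $\exp(\ell_j)$ over $I$. Since $\ell_j$ is Lipschitz, the logarithm of this ratio is within $O(\delta)$ of $\ell_j(y)$ for every $y\in I$.

By Lemma D.1(i), $e$ is thus the sum of a nonrandom function of size $O(\delta)$ and a step function. The values of the step function on the bins are independent and centered, with variances $\lesssim\delta$. This gives the first bound. The second follows from $|\int_I\psi|^2\lesssim\delta\int_I|\psi|^2$. The last follows from Doob's inequality, applied at the bin endpoints. ∎
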